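# Noise Collapse and Coupling Selection in Counterfactual Generative Adversarial Networks with Lipschitz Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual block of GANITE, which also underlies generative methods for individualized mediation analysis, imputes each subject's missing potential value so that a discriminator cannot recover the treatment. Every coupling of the two potential values solves this game at the population level. We show that the sample breaks the tie. We assume uniformly Lipschitz generators and discriminators, one noise draw per subject, a regular propensity score, and bounded, compactly supported densities in total dimension $p\ge3$. The generator class must approximate a deterministic equilibrium, and the discriminator class must be sufficiently rich relative to the sample size and the generator class. Then every near-minimizer of the empirical cross-entropy loss asymptotically ignores its noise, even if the class contains the true conditional sampler. For a randomized treatment, continuous positive densities, smooth generators and the full Lipschitz ball of discriminators, we also identify the limit. Among the deterministic equilibria available to the generator, it minimizes the Rényi entropy of order $1-1/p$ on the graph of the counterfactual map. In a linear model with symmetric errors, the block therefore reports exact rank preservation or exact rank reversal, according to the sign of the inner product of the two regression vectors.

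*Key words:* counterfactual imputation; generative adversarial network; mediation analysis; partial identification; random matching.

## 1 Introduction

Individualized mediation analysis asks how a treatment acts on a particular subject. Part of the answer is the value that the subject's mediator would have taken in the other arm. Huan, Song and Yuan (hereafter HSY) impute this value with the counterfactual block of GANITE (Yoon et al., 2018). A generator receives the covariates, the factual value and some noise, and fills in the missing value. A discriminator receives the completed record and guesses the treatment. The theory of HSY, which follows Zhou et al. (2022), concerns the agreement of the completed laws in the two arms. It does not say what their common law converges to, although this law determines every imputed counterfactual.

The population objective gives no answer. Tamano and Imaizumi (2026) prove that any coupling of the two conditional margins is compatible with it. Li et al. (2017) made a similar observation about adversarially learned inference (Dumoulin et al., 2017), which is the same game without covariates. The available positive results assume determinism from the start. Donahue et al. (2017) show that an optimal deterministic pair consists of mutually inverse maps. Ma et al. (2023), working with bijective mechanisms, reduce the solution of a related game to two point masses. We know of no limit theorem for the coupling fitted by a noisy generator.

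This paper gives two such theorems for Lipschitz discriminators. Let $p\ge3$ be the total dimension of the covariates and the mediator.

1. **The noise collapses** (Theorem 1). Under the regularity and size conditions of Section 3, the fitted generator approaches the set of deterministic, invertible maps between the arms. The conditions allow confounding by the covariates and ReLU networks of size $o(n)$. If the true counterfactual has no conditional atoms, prediction sets formed from the generator have coverage tending to zero. For a scalar mediator with interval supports, the fitted coupling approaches the pair of Fréchet–Hoeffding bounds.

2. **An entropy selects the map** (Theorem 2). Suppose in addition that treatment is randomized, the densities are continuous and positive, the generators lie in a compact subset of $C^1$, and the discriminator ranges over a full Lipschitz ball. Then the excess loss, multiplied by $n^{1/p}$, converges to a constant times the least value of an explicit functional, and the generator approaches its minimizers.

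Rank preservation (Heckman et al., 1997) and minimum entropy (Kocaoglu et al., 2017) have been proposed as substantive assumptions about causal mechanisms. Here the estimator imposes assumptions of this kind by itself.

The reason is that a discriminator can fit sampling noise even at an equilibrium. It gains about $n^{-1/p}$ when the completed records lie on a $p$-dimensional graph, and more when they occupy an extra dimension. The generator therefore lowers its loss by making the completed law thin.

The dependence of such errors on dimension is due to Dudley (1969); see also Weed and Bach (2019). Bellemare et al. (2017) noted that it can bias minimizers to use a sample Wasserstein loss. Our exact constant uses the subadditive method of Beardwood et al. (1959) and a boundary functional like that of Barthe and Bordenave (2013). Costa and Hero (2004) relate similar functionals to Rényi entropy on manifolds. What is new is that this error selects a point of the identified set. Proving this requires lower bounds that hold simultaneously for all generators, including those that are not equilibria.

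HSY impose no Lipschitz bounds on their networks, and our theorems do not cover that unconstrained version. None of their results is used below.

## 2 Counterfactual Block

### 2.1 Mediator Layer

We observe independent copies $(X_i,T_i,M_i)$, $i\le n$, of covariates $X\in\mathbb R^d$, a treatment $T\in\{0,1\}$ and a mediator $M\in\mathbb R^q$. Throughout,

$$p=d+q\ge3,\qquad h=n^{-1/p}.$$

Let $e(x)=P(T=1\mid X=x)$, $g=\log\{e/(1-e)\}$ and $\xi=T-e(X)$. Define

$$\mu_t(dx,dm)=P(X\in dx)\,P(M\in dm\mid X=x,T=t).$$

Under consistency and unconfoundedness, $\mu_t$ is the law of $(X,M_t)$, where $M_t$ is the potential mediator. Its support is $\Omega_t$, and $\mathcal B$ is a closed cube containing $\Omega_0\cup\Omega_1$. We write $w=(x,m)$.

**Generator.** A generator is a pair $G=(G^{(0)},G^{(1)})$ of continuous maps $\mathcal B\times[0,1]^k\to\mathbb R^q$. Let $\|G\|$ be the larger of their supremum norms. With independent uniform noise $Z\in[0,1]^k$, the completed record is

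$$U^G=\begin{cases}\big(X,\ M,\ G^{(1)}(X,M,Z)\big),&T=0,\\ \big(X,\ G^{(0)}(X,M,Z),\ M\big),&T=1.\end{cases}$$

All completed records below lie in a fixed cube $\mathcal R\subset\mathbb R^{p+q}$.

**Empirical loss.** As in HSY, one noise vector $Z_i$ is drawn for each subject and then held fixed. Write $\mathbb P_n$ for the sample average. For a discriminator with logit $f$, put

$$\widetilde{\mathcal L}(G,f)=\mathbb P_n\big[Tf(U^G)-\log\{1+\exp f(U^G)\}\big].$$

This is the adversarial loss in Section S2.1 of HSY. Their supervised term concerns only the reconstruction of the factual value, which does not enter $U^G$, so we omit it.

Let $\mathcal D$ be the set of $\lambda$-Lipschitz functions $\mathcal R\to[-B,B]$. Given a generator class $\mathcal G_n$ and a discriminator class $\mathcal D_n\subset\mathcal D$, define the excess loss

$$\mathcal E_n(G)=\sup_{f\in\mathcal D_n}\widetilde{\mathcal L}(G,f)-\widetilde{\mathcal L}(G,g).$$

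The subtracted term does not depend on $G$. The estimator is any measurable $\widehat G\in\mathcal G_n$ with

$$\mathcal E_n(\widehat G)\le\inf_{G\in\mathcal G_n}\mathcal E_n(G)+\tau_n,\tag{2.1}$$

where $\tau_n$ is the optimization error.

The loss is 1-Lipschitz in $f$ for the supremum norm. Hence

$$|\mathcal E_n(G)-\mathcal E_n(G')|\le\lambda\|G-G'\|.\tag{2.2}$$

Taylor's formula gives

$$\mathbb P_n\xi u(U^G)-\tfrac18\|u\|_\infty^2\ \le\ \widetilde{\mathcal L}(G,g+u)-\widetilde{\mathcal L}(G,g)\ \le\ \mathbb P_n\{\xi u(U^G)-c_Bu(U^G)^2\}.\tag{2.3}$$

The upper bound holds with a constant $c_B>0$ when $|g|\le B$ and $|g+u|\le B$.

### 2.2 Distribution Matching

Let $P_t^G$ be the law of the record completed in arm $t$ when $(X,M)\sim\mu_t$. Call $G$ an *equilibrium* if $P_0^G=P_1^G$. Equivalently, $T$ is independent of $U^G$ given $X$. At every equilibrium the population-optimal logit is $g$, so all equilibria have the same, minimal, population loss.

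A *transport* is a Lipschitz equilibrium $\Phi$ such that $\Phi^{(1-t)}(w,z)$ does not depend on $z$ for $w\in\Omega_t$, $t=0,1$. We then drop $z$ from the notation. Write $\pi_\Phi$ for the common completed law and $\Sigma_\Phi$ for its support.

The set $\Sigma_\Phi$ is both the graph of $\Phi^{(1)}$ over $\Omega_0$ and the graph of $\Phi^{(0)}$ over $\Omega_1$. Therefore

$$H_\Phi(x,m)=\big(x,\Phi^{(1)}(x,m)\big)$$

is a bi-Lipschitz homeomorphism from $\Omega_0$ onto $\Omega_1$ that carries $\mu_0$ to $\mu_1$.

We measure how much a generator uses its noise by

$$s(G)=\sum_{t=0}^1\int\mathbb E\big|G^{(1-t)}(w,Z)-G^{(1-t)}(w,Z')\big|\,\mu_t(dw),$$

where $Z'$ is an independent copy of $Z$.

## 3 Regularity Conditions

Let $V_n(\epsilon)$ be one plus the logarithm of the covering number of $\mathcal G_n$ at radius $\epsilon h$ in $\|\cdot\|$. Put $V_n=V_n(1)$.

For $N\ge1$, let $r=N^{-1/(p+1)}$. Let $b_v$, $v\in r\mathbb Z^{p+1}$, be the piecewise linear nodal functions of the standard triangulation of $\mathbb R^{p+1}$ with mesh $r$. They are nonnegative and sum to one. At most $p+2$ are nonzero at any point, and $b_v$ vanishes outside $v+[-r,r]^{p+1}$. A combination $\sum a_vb_v$ has Lipschitz constant at most $C_p\max|a_v|/r$.

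A *view* is one of the $2q$ coordinate projections $\kappa(x,m_0,m_1)=(x,m_t,m_{1-t,j})\in\mathbb R^{p+1}$.

**(A.1)** Each $\mu_t$ has compact support and a bounded density $\rho_t$. Moreover, $\|g\|_\infty<B$ and $\operatorname{Lip}(g)<\lambda$.

**(B.1)** Every $G\in\mathcal G_n$ is $\Lambda$-Lipschitz and satisfies $\|G\|\le\Lambda$. Some transport $\Phi^\circ$ is at distance $O(h)$ from $\mathcal G_n$.

**(B.2)** There are constants $c_0,C_0>0$ and a sequence $N=N_n\le n$ with the following property. For every view $\kappa$ and all $|a_v|\le c_0r$, the function $g+\sum a_vb_v\circ\kappa$ is within $C_0h$ of $\mathcal D_n$ in the supremum norm.

**(B.3)** With $a_p=1-2/\{p(p-1)\}$, we have $N/n^{a_p}\to\infty$ and $V_n/N\to0$.

The exact limit needs three further conditions.

**(C.1)** The propensity $e$ is constant. Each $\Omega_t$ has Lebesgue-null boundary, and $\rho_t$ is continuous and positive in its interior.

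**(C.2)** $\mathcal D_n=\mathcal D$.

**(C.3)** All $\mathcal G_n$ lie in a compact subset $\mathcal K$ of $C^1$. The set $\mathcal T$ of transports in $\mathcal K$ is nonempty, and each of them is at distance $o(h)$ from $\mathcal G_n$. For every $\epsilon>0$, $V_n(\epsilon)=o(n)$.

**Remark 1.** Explanation of the conditions.

*Transports.* Suppose both densities are smooth and positive on a closed cube. Then the conditional Knothe–Rosenblatt rearrangement is a smooth transport. The class $\mathcal G_n$ may also contain noisy equilibria, including the true one.

*ReLU networks.* Each $b_v$ is a ReLU network whose size depends only on $p$ (Yarotsky, 2018). Suppose a $C^2$ transport exists and $\Lambda,\lambda,B$ are large enough. Take fixed-depth networks that obey these bounds and have weights bounded by a power of $n$. Give the generator $Cn^{1/2}$ nonzero weights and the discriminator $Cn^a$, where $a_p<a<1$. Interpolating the transport at mesh $h^{1/2}$ and $g$ at mesh $h$ verifies (B.1) and (B.2). Also $V_n=O(n^{1/2}\log n)$ and $a_p\ge2/3$, so (B.3) holds.

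*Smooth generators.* Condition (C.3) holds for $\mathcal G_n=\mathcal K$ if $\mathcal K$ is a Hölder ball of smoothness greater than $1+k/p$ that contains a transport (van der Vaart and Wellner, 1996, Theorem 2.7.1). Conditions (A.1), (C.2) and (C.3) imply (B.1)–(B.3) with $N=n$.

## 4 Theoretical Results

**Mediator layer.** We first show that the generator stops using its noise. The permitted optimization error is much larger than $n^{-1/2}$.

**Theorem 1.** *Assume (A.1) and (B.1)–(B.3), and let $\tau_n=O_P(h)$. Then:*

*(i) $s(\widehat G)=O_P(\gamma_n^{2/3})$, where*

$$\gamma_n=\Big(\frac{n^{a_p}}N\Big)^{(p-1)/(2p+2)}+\Big(\frac{V_n}N\Big)^{1/2}\to0;$$

*(ii) $\inf_\Phi\|\widehat G-\Phi\|\to0$ in probability, the infimum being over transports.*

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) Let $(X,M_0,M_1)$ be a new subject with $(X,M_t)\sim\mu_t$. Suppose the law of $M_1$ given $(X,M_0)$ almost surely has no atoms. Then the probability that $M_1$ lies in the convex hull of $\{\widehat G^{(1)}(X,M_0,z):z\in[0,1]^k\}$ tends to zero.*

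*(ii) Let $q=1$ and $\Omega_t=\{(x,m):x\in\mathcal X,\ \underline m_t(x)\le m\le\overline m_t(x)\}$, with $\mathcal X$ connected and $\underline m_t<\overline m_t$ continuous. Let $\pi^+$ and $\pi^-$ be the couplings that are, given $X$, comonotone and countermonotone. Then the bounded-Lipschitz distance from $P_t^{\widehat G}$ to $\{\pi^+,\pi^-\}$ tends to zero in probability.*

The exponent $a_p$ cannot be lowered in Theorem 1.

**Proposition 1.** *Assume (A.1) and $q=1$. Let $\mathcal D_n$ consist of the members of $\mathcal D$ of the form $g+\sum a_vb_v$, with $N=O(n^{a_p})$. Then every fixed equilibrium in $\mathcal G_n$, noisy or not, satisfies (2.1) with $\tau_n=O_P(h)$.*

We next determine which transport is selected. For a $C^1$ transport, let $\nabla\Phi^{(1)}$ be the $q\times p$ Jacobian in $w$, and set

$$J=\det\big(I_q+\nabla\Phi^{(1)}\nabla\Phi^{(1)\top}\big)^{1/2},\qquad \mathcal A(\Phi)=\int_{\Omega_0}\rho_0^{1-1/p}J^{1/p}\,dw.\tag{4.1}$$

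By the area formula, $\pi_\Phi$ has density $\varrho=\rho_0/J$ with respect to surface measure on $\Sigma_\Phi$, and $\mathcal A(\Phi)$ is the surface integral of $\varrho^{1-1/p}$. Thus $p\log\mathcal A(\Phi)$ is the Rényi entropy of order $1-1/p$ of the coupling on its graph.

**Theorem 2.** *Assume (A.1) and (C.1)–(C.3), and let $\tau_n=o_P(h)$. There is a constant $\beta\in(0,\infty)$, depending only on $p$ and $e$, such that, in probability,*

$$n^{1/p}\mathcal E_n(\widehat G)\to\lambda\beta\min_{\Phi\in\mathcal T}\mathcal A(\Phi),\qquad \operatorname{dist}_{C^1}\Big(\widehat G,\ \operatorname*{argmin}_{\Phi\in\mathcal T}\mathcal A(\Phi)\Big)\to0.$$

The variational problem can be solved in two basic models.

**Corollary 2.** *Assume the conditions of Theorem 2. The following limits hold uniformly on $\Omega_0\times[0,1]^k$, in probability.*

*(i) Let $q=1$ and $M_t=\alpha_t^\top X+\varepsilon_t$, where the support of $X$ is a cube. Suppose each $\varepsilon_t$ is independent of $X$, and both have the same symmetric density with support $[-1,1]$. Suppose $\mathcal K$ contains the two transports with*

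$$\Phi^{(1)}_\pm(x,m)=\alpha_1^\top x\pm(m-\alpha_0^\top x).$$

*Then $\widehat G^{(1)}\to\Phi_+^{(1)}$ if $\alpha_0^\top\alpha_1>0$, and $\widehat G^{(1)}\to\Phi_-^{(1)}$ if $\alpha_0^\top\alpha_1<0$.*

*(ii) For any $q$, let $\mu_1$ be the image of $\mu_0$ under $m\mapsto m+c$, and let $\mathcal K$ contain this translation. Suppose the interior of $\Omega_0$ is connected, and that no rigid motion of $m$ other than the identity preserves $\mu_0$. Then $\widehat G^{(1)}(x,m,z)\to m+c$.*

**Remark 2.** Suppose the outcome is additive and linear in the mediator, with slope $\theta$. A subject's indirect effect is then $\theta(M_1-M_0)$. In case (i), the limiting imputed effect of a control subject is

$$\theta(\alpha_1-\alpha_0)^\top X\qquad\text{or}\qquad\theta\{(\alpha_1-\alpha_0)^\top X-2\varepsilon_0\},$$

whatever the true dependence between $\varepsilon_0$ and $\varepsilon_1$.

The choice depends on the units of measurement. With $\alpha_0=(1,1)$ and $\alpha_1=(2,-1)$, ranks are preserved. Dividing the second covariate by two changes the inner product from $1$ to $-2$, and ranks are reversed. In case (ii), the block reports the same mediator effect for everyone, however heterogeneous the true effects are.

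**Outcome layer.** The counterfactual block for the survival time in HSY plays the same game on the uncensored subjects, with $(X,M)$ as covariates. Theorem 1 uses only the observed law. It therefore applies to that block, conditionally on the number of uncensored subjects, whenever their law and the two classes satisfy its conditions.

## 5 Proofs of Theoretical Results in Section 4

Constants $c,C>0$ do not depend on $n$ or on the generator in $\mathcal G_n$. For a set $A$, $|A|$ denotes Lebesgue measure.

### 5.1 Proof of Theorem 1

We begin with three lemmas. The first is the dyadic argument of Dudley (1969).

**Lemma 1.** *Let $w_1,\dots,w_m$ lie in a cube of side $\ell$ in $\mathbb R^p$. Let $\xi_1,\dots,\xi_m$ be independent and centered, with $|\xi_i|\le1$. Then*

$$\mathbb E\sup\Big\{\sum_i\xi_iu(w_i):\operatorname{Lip}(u)\le1,\ |u|\le\ell\Big\}\le C_p\,\ell\,m^{1-1/p}.$$

*Proof.* At level $j$, divide the cube into $2^{jp}$ equal subcubes. On each, let $u_j$ be the value of $u$ at its center. Put $u_{-1}=0$. The increment $u_j-u_{j-1}$ is constant on these subcubes and bounded by $C\ell2^{-j}$. By Cauchy–Schwarz,

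$$\mathbb E\sum_Q\Big|\sum_{w_i\in Q}\xi_i\Big|\le(m2^{jp})^{1/2},$$

where $Q$ runs over the subcubes. Stop at the level $j_*$ with $2^{j_*p}\le m<2^{(j_*+1)p}$. The total is at most

$$C\ell m^{1/2}\sum_{j\le j_*}2^{j(p/2-1)}+C\ell m2^{-j_*}.$$

This has the stated order because $p\ge3$. ∎

**Lemma 2.** *If $\zeta_1,\dots,\zeta_n$ are i.i.d., $|\zeta_i|\le1$ and $\mathbb E\zeta_i^2=\sigma^2$, then*

$$\mathbb E\Big|\sum_i\zeta_i\Big|\ge c\min\{n\sigma^2,(n\sigma^2)^{1/2}\}.$$

*Proof.* Let $S=\sum\zeta_i$ and $y=\mathbb ES^2$. Then $y\ge n\sigma^2$ and $y\ge(\mathbb ES)^2$. Also $\mathbb E(S-\mathbb ES)^4\le3(n\sigma^2)^2+4n\sigma^2$, so $\mathbb ES^4\le C(y^2+y)$. Hölder's inequality gives

$$\mathbb E|S|\ge y^{3/2}(\mathbb ES^4)^{-1/2}\ge cy(1+y)^{-1/2}.$$

The right side increases with $y$. ∎

**Lemma 3.** *Let $\mathcal U$ be a class of $L$-Lipschitz functions bounded by $a$, and put $Y(G)=\sup_{u\in\mathcal U}\mathbb P_n\xi u(U^G)$. For fixed $G$, $\operatorname{Var}Y(G)\le Ca^2/n$. Moreover, for every $\epsilon>0$,*

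$$\mathbb E\sup_{G\in\mathcal G_n}|Y(G)-\mathbb EY(G)|\le2L\epsilon h+Ca\{V_n(\epsilon)/n\}^{1/2}.$$

*Proof.* Changing one subject changes $Y(G)$ by at most $2a/n$. By the bounded differences inequality, $Y(G)-\mathbb EY(G)$ is sub-Gaussian with scale $a/\sqrt n$. Take the maximum over an $\epsilon h$-net, and use $|Y(G)-Y(G')|\le L\|G-G'\|$. ∎

**Step 1: a transport has a small loss.** For a transport $\Phi$, the records in both arms have the form $(W_i,\Phi^{(1)}(W_i))$ with $W_i\in\Omega_0$. Given the records, the $\xi_i$ are independent and centered, because $\Phi$ is an equilibrium.

For $u\in\mathcal D-g$, the functions $w\mapsto u(w,\Phi^{(1)}(w))$ are uniformly bounded and Lipschitz. Lemma 1 gives

$$\mathbb E\sup_{u\in\mathcal D-g}\mathbb P_n\xi u(U^\Phi)\le Ch.\tag{5.1}$$

Apply this to $\Phi^\circ$. By (2.1)–(2.3) and (B.1),

$$\mathcal E_n(\widehat G)\le O_P(h).\tag{5.2}$$

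**Step 2: a small loss limits the imbalance at mesh $r$.** Fix a view $\kappa$, and define

$$\Psi(G)=\sum_v\big|\mathbb P_n\xi\,b_v(\kappa U^G)\big|,\qquad\overline\Psi(G)=\mathbb E\Psi(G).$$

The expectation is taken for fixed $G$. Choose $u=a\sum_v\pm b_v\circ\kappa$, with the signs that produce the absolute values and with $a=\min\{c_0r,\Psi(G)\}$. By (B.2) and (2.3),

$$\mathcal E_n(G)+C_0h\ge a\Psi(G)-a^2/8\ge\tfrac78\min\{c_0r\Psi(G),\Psi(G)^2\}.$$

Thus (5.2) gives $\Psi(\widehat G)=O_P(h/r+h^{1/2})$. Since $a_p\ge(p+1)/(2p)$ for $p\ge3$, condition (B.3) implies $h^{1/2}\le h/r$ for large $n$.

The statistic $\Psi$ has the form in Lemma 3, with $a=1$ and $L=C/r$. Therefore

$$\overline\Psi(\widehat G)=O_P\{h/r+(V_n/n)^{1/2}\}=O_P\{\gamma_n(N/n)^{1/2}\}.\tag{5.3}$$

**Step 3: a small set carries most of the mass.** Take $\kappa=(x,m_0,m_{1,j})$; the other views are symmetric. Partition $\mathbb R^{p+1}$ into polyhedral cells $C_v$, assigning each point to a node at which $b_v$ is largest. Then $b_v\ge1/(p+2)$ on $C_v$, and $|C_v|\le C/N$.

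Fix $G$, and put $\omega_v=P_0^G(\kappa^{-1}C_v)$. The propensity is bounded away from zero and one, so $\mathbb E\{\xi b_v(\kappa U^G)\}^2\ge c\omega_v$. Lemma 2 yields

$$\overline\Psi(G)\ge c\sum_v\min\{\omega_v,(\omega_v/n)^{1/2}\}.$$

For $0<\epsilon\le1$, let $A$ be the union of the cells with $\omega_v>1/(\epsilon N)$. There are at most $\epsilon N$ such cells. For every other cell, the minimum above is at least $\omega_v(\epsilon N/n)^{1/2}$, because $N\le n$. Hence

$$|A|\le C\epsilon,\qquad P_0^G(\kappa^{-1}A^c)\le C\Big(\frac n{\epsilon N}\Big)^{1/2}\overline\Psi(G).\tag{5.4}$$

**Step 4: a Lipschitz generator concentrated on $A$ is nearly constant in its noise.** Fix $w$. Let $A_w=\{y:(w,y)\in A\}$, a finite union of intervals. Put

$$y(z)=G_j^{(1)}(w,z),\qquad\phi(z)=\int_0^{y(z)}1_{A_w^c}(y')\,dy'.$$

Then $|y(z)-y(z')|\le|A_w|+|\phi(z)-\phi(z')|$. The function $\phi$ is Lipschitz, and almost everywhere

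$$|\partial_l\phi(z)|\le\Lambda\,1\{y(z)\notin A_w\}.$$

Replace the coordinates of $Z$ by those of $Z'$ one at a time. This gives $\mathbb E|\phi(Z)-\phi(Z')|\le\sum_l\mathbb E|\partial_l\phi(Z)|$, so

$$\mathbb E|y(Z)-y(Z')|\le|A_w|+k\Lambda P\{y(Z)\notin A_w\}.$$

Integrate against $\mu_0$, whose density is bounded. Use (5.3) and (5.4), and sum over the views. We obtain

$$s(\widehat G)=O_P(\epsilon+\gamma_n\epsilon^{-1/2}).$$

The choice $\epsilon=\gamma_n^{2/3}$ proves (i).

**Step 5: identification of the limits.** Let $\psi$ be bounded and Lipschitz on $\mathbb R^{p+1}$. Then $|\psi-\sum_v\psi(v)b_v|\le C_\psi r$. By Jensen's inequality,

$$\Big|\int e(1-e)\,\psi\circ\kappa\ d(P_1^G-P_0^G)\Big|=|\mathbb E\,\xi\psi(\kappa U^G)|\le\|\psi\|_\infty\overline\Psi(G)+C_\psi r.\tag{5.5}$$

Consider any nonrandom sequence $G_n\in\mathcal G_n$, possibly along a subsequence of $n$, for which $s(G_n)\to0$ and $\overline\Psi(G_n)\to0$ in every view. By Arzelà–Ascoli, a further subsequence converges uniformly to a Lipschitz generator $\Phi$.

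Since $s(\Phi)=0$, continuity shows that $\Phi$ does not depend on $z$ on the supports. By (5.5), $P_0^\Phi$ and $P_1^\Phi$ have the same image under every view. In particular, $P_1^\Phi$ is concentrated on $\{m_{1,j}=\Phi_j^{(1)}(x,m_0)\}$ for every $j$, and its $(x,m_0)$ margin is $\mu_0$. Thus $P_1^\Phi=P_0^\Phi$, and $\Phi$ is a transport.

It follows that, for large $n$, any $G\in\mathcal G_n$ with small $s(G)$ and small $\overline\Psi(G)$ in every view is close to a transport. Part (i) and (5.3) now prove (ii). ∎

### 5.2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By Theorem 1(ii), the diameter of the convex hull tends to zero in probability, uniformly on $\Omega_0$. In the absence of atoms,

$$\sup_yP(|M_1-y|\le\epsilon\mid X,M_0)\downarrow0\quad\text{almost surely as }\epsilon\downarrow0.$$

Dominated convergence proves (i).

For (ii), every transport restricts to a homeomorphism between the two intervals over $x$. This restriction is strictly monotone. Its direction is the sign of

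$$\Phi^{(1)}(x,\overline m_0(x))-\Phi^{(1)}(x,\underline m_0(x)).$$

This function is continuous and never zero, so its sign is constant on $\mathcal X$. A monotone map between the conditional laws induces $\pi^+$ or $\pi^-$. Apply Theorem 1(ii). ∎

*Proof of Proposition 1.* Since $g\in\mathcal D_n$, we have $\mathcal E_n\ge0$. At an equilibrium $G$, the $\xi_i$ are independent and centered given the records.

Repeat the proof of Lemma 1 in dimension $p+1$, stopping when the subcubes have side of order $r$. The increments contribute at most $Cr(nN)^{1/2}$. The subcubes and the triangulation cut $\mathcal R$ into $O(N)$ pieces. On each piece, the remainder is affine, with bounded gradient and values $O(r)$. It is therefore a combination of $p+2$ fixed bounded functions with coefficients $O(r)$. The remainders also contribute at most $Cr(nN)^{1/2}$.

By (2.3), $\mathbb E\mathcal E_n(G)\le Cr(N/n)^{1/2}$. This is $O(h)$ when $N=O(n^{a_p})$. ∎

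### 5.3 Proof of Theorem 2

We prove matching upper and lower bounds for the loss near each transport. For a cube $Q\subset\mathbb R^p$ and a locally finite set $\eta$ of marked points $(y,\xi)$, define

$$F(\eta,Q)=\sup\Big\{\sum_{(y,\xi)\in\eta}\xi u(y):\operatorname{Lip}(u)\le1,\ u=0\text{ outside }Q\Big\}.$$

Let $\varphi(R)=\mathbb EF(\eta,[0,R]^p)$, where $\eta$ is a unit-rate Poisson process with independent marks distributed as $T-e$.

**Lemma 4.** *The limit $\beta=\lim_{R\to\infty}\varphi(R)/R^p$ exists and lies in $(0,\infty)$. For a Poisson process with these marks and intensity at most $\iota$ on $Q$,*

$$\mathbb EF(\eta,Q)\le\beta\iota^{1-1/p}|Q|.$$

*Proof.* Lemma 1 and Jensen's inequality give $\varphi(R)\le CR^p$. Also $\varphi(R)>0$, because the cube contains exactly one point with positive probability.

Admissible functions on cubes with disjoint interiors add to a 1-Lipschitz function. Hence $\varphi(R)\ge\lfloor R/R_0\rfloor^p\varphi(R_0)$. The limit therefore exists and equals $\sup_R\varphi(R)/R^p$.

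By conditional Jensen's inequality, adding points with independent centered marks cannot decrease $\mathbb EF$. Raise the intensity to $\iota$ and rescale. For a cube of side $\ell$, this gives $\mathbb EF\le\iota^{-1/p}\varphi(\ell\iota^{1/p})\le\beta\iota^{1-1/p}\ell^p$. ∎

Fix $\Phi\in\mathcal T$, and write $\Sigma=\Sigma_\Phi$ and $\pi=\pi_\Phi$. Let $\Sigma^\circ$ be the part of $\Sigma$ over the interior of $\Omega_0$. By invariance of domain, it is also the part over the interior of $\Omega_1$. It is a $C^1$ manifold, is open in $\Sigma$, and has full $\pi$-measure.

**Lemma 5.** *For $0<\delta<1/2$, there are finitely many disjoint compact sets $S_j\subset\Sigma^\circ$, orthogonal projections $\Pi_j$ onto $p$-dimensional planes, closed cubes $Q_j$ in these planes, and numbers $\varrho_j>0$, with the following properties.*

*(a) $\Pi_j$ is a diffeomorphism on a neighborhood of $S_j$ in $\Sigma^\circ$ and maps $S_j$ onto $Q_j$. Its inverse is $(1+\delta)$-Lipschitz on $Q_j$.*

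*(b) The image of $\pi|_{S_j}$ has density between $(1-\delta)\varrho_j$ and $(1+\delta)\varrho_j$ on $Q_j$.*

*(c) $\pi(\bigcup S_j)\ge1-\delta$ and $\big|\sum_j\varrho_j^{1-1/p}|Q_j|-\mathcal A(\Phi)\big|\le C\delta$.*

*Proof.* At a point $y\in\Sigma^\circ$, lift a small cube centered at $y$ from the tangent plane to $\Sigma^\circ$. Take $\varrho_j=\varrho(y)$. The tangent planes and $\varrho$ are continuous, so every sufficiently small such patch satisfies (a) and (b). Moreover, the integral of $\varrho^{1-1/p}$ over it is within a factor $1\pm\delta$ of $\varrho_j^{1-1/p}|Q_j|$.

Viewed in $\Omega_0$, each patch lies between two concentric balls of comparable radii. Vitali's covering theorem gives finitely many disjoint patches that omit an arbitrarily small Lebesgue measure. Since $\rho_0$ and the integrand in (4.1) are bounded, (c) follows. ∎

**Lemma 6 (upper bound).** *For every $\Phi\in\mathcal T$, $\mathcal E_n(\Phi)\le h\{\lambda\beta\mathcal A(\Phi)+o_P(1)\}$.*

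*Proof.* Under (C.1), the records $U_i=U_i^\Phi$ have law $\pi$ and are independent of the marks $\xi_i$. The function $g$ is constant.

We first show that only small discriminators matter. It suffices to consider those $u\in\mathcal D-g$ whose excess loss is nonnegative. By (2.3) and (5.1), they satisfy $\mathbb P_nu(U)^2=O_P(h)$ uniformly.

Fix $\epsilon>0$. If $|u|>\epsilon$ at a point of $\Sigma$, then $|u|>\epsilon/2$ on the ball of radius $\epsilon/(2\lambda)$ around that point. The support $\Sigma$ is compact. So, with probability tending to one, every such ball contains a fixed positive fraction of the sample. Consequently, with probability tending to one,

$$\mathcal E_n(\Phi)\le Y_\epsilon:=\sup\Big\{\mathbb P_n\xi u(U):\operatorname{Lip}(u)\le\lambda,\ \sup_\Sigma|u|\le\epsilon\Big\}.$$

Take the patches of Lemma 5. Choose a Lipschitz function $\chi:\Sigma\to[0,1]$ that is supported in their relative interiors and satisfies $\pi(\chi<1)\le2\delta$. Then choose $\epsilon$ so that $\epsilon\operatorname{Lip}(\chi)\le\delta\lambda$. Both $\chi u$ and $(1-\chi)u$ are now $(1+\delta)\lambda$-Lipschitz on $\Sigma$.

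The function $(1-\chi)u$ involves only the records with $\chi<1$, whose expected number is at most $2\delta n$. Apply Lemma 1 to these records, in the coordinate $w$. Their contribution to $\mathbb EY_\epsilon$ is at most $C\delta^{1-1/p}h$, with $C$ independent of $\delta$.

On $S_j$, the function $\chi u$ is a $(1+\delta)^2\lambda$-Lipschitz function of the projected point, and it vanishes on $\partial Q_j$. Its contribution is at most $(1+\delta)^2\lambda\,\mathbb EF(\eta_j,Q_j)/n$, where $\eta_j$ consists of the projected marked records from $S_j$.

Replace $n$ by an independent Poisson sample size of mean $(1+\delta)n$. This size is at least $n$ with probability tending to one, and $\mathbb EF$ is nondecreasing in the sample size. Lemmas 4 and 5(b) give

$$\mathbb EF(\eta_j,Q_j)\le\{1+o(1)\}\,\beta\,\{(1+\delta)^2n\varrho_j\}^{1-1/p}|Q_j|.$$

Summing over $j$,

$$\limsup_n\mathbb EY_\epsilon/h\le(1+\delta)^4\lambda\beta\{\mathcal A(\Phi)+C\delta\}+C\delta^{1-1/p}.$$

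By Lemma 3, $\operatorname{Var}Y_\epsilon=O(1/n)=o(h^2)$. Letting $\delta\downarrow0$ finishes the proof. ∎

**Lemma 7 (lower bound).** *For every $\Phi\in\mathcal T$ and $\delta'>0$, there is a $C^1$-neighborhood $\mathcal N$ of $\Phi$ such that, with probability tending to one,*

$$\inf_{G\in\mathcal N\cap\mathcal G_n}\mathcal E_n(G)\ge h\lambda\beta\{\mathcal A(\Phi)-\delta'\}.$$

*Proof.* Fix $R$ and $\delta$, to be chosen at the end, and take the patches of Lemma 5. Choose bounded open sets $O_j\supset S_j$ in $\mathbb R^{p+q}$ with disjoint closures. Make them so small that $\overline O_j\cap\Sigma$ lies in the neighborhood of Lemma 5(a). Then

$$\overline O_j\cap\Sigma\cap\Pi_j^{-1}Q_j=S_j.\tag{5.6}$$

Let $\chi_j$ be a Lipschitz function with values in $[0,1]$, supported in $O_j$ and equal to one near $S_j$.

If $\mathcal N$ is small enough, every $G\in\mathcal N$ has two properties.

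1. Every completed record in $O_j\cap\Pi_j^{-1}Q_j$ satisfies $\chi_j=1$.
2. For $t=0,1$, the restriction of $P_t^G$ to $O_j\cap\Pi_j^{-1}Q_j$ projects to a density between $(1-2\delta)\varrho_j$ and $(1+2\delta)\varrho_j$ on $Q_j$.

The first follows from (5.6) and compactness, because completed records are within $\|G-\Phi\|$ of $\Sigma$.

For the second, take $t=0$ and fix $z$. By the same compactness argument, the relevant records come from $w$ in a small neighborhood of the base of $S_j$. On this neighborhood, consider the map

$$w\mapsto\Pi_j\big(w,G^{(1)}(w,z)\big).$$

Uniformly in $z$, it is a $C^1$-small perturbation of a diffeomorphism whose image contains $Q_j$ in its interior. After slightly shrinking the neighborhood, it is therefore injective, covers $Q_j$, and has nearly the same inverse and Jacobian. Change variables, use the continuity of $\rho_0$, and average over $z$. The case $t=1$ uses the parametrization of $\Sigma^\circ$ by $\Omega_1$.

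Now pack $Q_j$ with a grid of small cubes of side $R(n\varrho_j)^{-1/p}$. Their number is $\{1+o(1)\}n\varrho_j|Q_j|/R^p$. Let $\mathcal U_n$ be the class of functions

$$u=(1-\delta)\lambda\sum_j\chi_j\cdot(v_j\circ\Pi_j),$$

where $v_j$ is 1-Lipschitz and vanishes outside the interiors of the small cubes in $Q_j$. There is a constant $C_1$, depending on $R$, the patches and the cutoffs, such that

$$|u|\le C_1h,\qquad\operatorname{Lip}(u)\le(1-\delta)\lambda+C_1h.$$

Thus $g+u\in\mathcal D$ for large $n$. Put $Y(G)=\sup_{u\in\mathcal U_n}\mathbb P_n\xi u(U^G)$. By (2.3),

$$\mathcal E_n(G)\ge Y(G)-C_1^2h^2.\tag{5.7}$$

By property 1, $nY(G)$ equals $(1-\delta)\lambda$ times the sum of $F$ over the small cubes. To evaluate its mean, rescale one small cube to side $R$, and compare its marked points with the unit-rate Poisson process.

Each subject contributes a point to this cube with probability $\nu=O(1/n)$. That contribution can be coupled to a Poisson process of the same intensity with at most $\nu^2$ unmatched points on average. By property 2, the resulting marked intensity differs from the homogeneous one by total mass at most $2\delta R^p$.

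The two processes can therefore be coupled with at most $2\delta R^p+O(1/n)$ unmatched points on average. One point changes $F$ by at most $R$. The rescaled cube thus has

$$\mathbb EF\ge\varphi(R)-2\delta R^{p+1}-O(1/n).$$

Undo the scaling and sum over the cubes. Uniformly in $G\in\mathcal N$,

$$\mathbb EY(G)\ge h(1-\delta)\lambda\Big\{\frac{\varphi(R)}{R^p}-2\delta R-o(1)\Big\}\sum_j\varrho_j^{1-1/p}|Q_j|.\tag{5.8}$$

Apply Lemma 3 with $a=C_1h$ and $L=\lambda$. Since $V_n(\epsilon)=o(n)$ for every $\epsilon>0$,

$$\sup_{G\in\mathcal G_n}|Y(G)-\mathbb EY(G)|=o_P(h).\tag{5.9}$$

Choose $R$ large and then $\delta$ small. The conclusion follows from (5.7)–(5.9) and Lemma 5(c). ∎

**Completion of the proof.** The set $\mathcal T$ is closed in $\mathcal K$, hence compact, and $\mathcal A$ is continuous on it. Let $\mathcal A_*$ be the minimum. Apply Lemma 6 to a minimizer. By (2.1), (2.2) and (C.3),

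$$\mathcal E_n(\widehat G)\le h\{\lambda\beta\mathcal A_*+o_P(1)\}.\tag{5.10}$$

Theorem 1 applies with $N=n$. In Step 5 of its proof, the subsequences can now be taken to converge in $C^1$, with limits in $\mathcal T$. Hence $\operatorname{dist}_{C^1}(\widehat G,\mathcal T)\to0$ in probability.

Given $\delta'>0$, cover $\mathcal T$ by finitely many open neighborhoods from Lemma 7, each of diameter less than $\delta'$. Let their centers be $\Phi_l$. With probability tending to one, $\widehat G$ lies in one of them, and for that index

$$\mathcal E_n(\widehat G)\ge h\lambda\beta\{\mathcal A(\Phi_l)-\delta'\}.$$

Together with (5.10), this proves convergence of the rescaled loss. It also shows that, with probability tending to one, $\widehat G$ is within $\delta'$ of a transport with $\mathcal A\le\mathcal A_*+2\delta'$. As $\delta'\downarrow0$, these sublevel sets shrink to the set of minimizers, by compactness. ∎

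### 5.4 Proof of Corollary 2

For (i), the proof of Corollary 1(ii) shows that every transport agrees on the supports with $\Phi_+$ or $\Phi_-$. Formula (4.1) gives

$$\mathcal A(\Phi_\pm)=\big(2+|\alpha_1\mp\alpha_0|^2\big)^{1/(2p)}\int\rho_0^{1-1/p}.$$

Thus $\mathcal A(\Phi_+)<\mathcal A(\Phi_-)$ if $\alpha_0^\top\alpha_1>0$, and the reverse holds if $\alpha_0^\top\alpha_1<0$. Apply Theorem 2.

For (ii), take $\Phi\in\mathcal T$, and write $K=\nabla_m\Phi^{(1)}$ and $H=H_\Phi$. A change of variables gives $|\det K|=\rho_0/(\rho_1\circ H)$. By Minkowski's determinant inequality,

$$J^2\ge\det(I_q+KK^\top)\ge\big(1+|\det K|^{2/q}\big)^q.$$

Since $y\mapsto y^{q/(2p)}$ is strictly concave,

$$\begin{aligned}\mathcal A(\Phi)&\ge\int\big\{\rho_0^{-2/q}+(\rho_1\circ H)^{-2/q}\big\}^{q/(2p)}\,d\mu_0\\&\ge2^{q/(2p)-1}\Big(\int\rho_0^{1-1/p}+\int\rho_1^{1-1/p}\Big).\end{aligned}$$

The translation attains this bound. Conversely, equality forces $\nabla_x\Phi^{(1)}=0$, $KK^\top$ proportional to $I_q$, and $|\det K|=1$.

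The derivative of $H$ is then orthogonal throughout the connected interior of $\Omega_0$. Hence $H$ is a rigid motion that acts only on $m$. Composing it with the inverse translation gives a rigid motion of $m$ that preserves $\mu_0$, which must be the identity. Apply Theorem 2. ∎

## 6 Discussion

Every transport has the correct conditional margins. Our results therefore do not undermine effects defined as conditional means given $X$, such as those of HSY. They concern imputed counterfactuals, the spread of individual effects, and the fraction of subjects helped or harmed. Under our conditions, a concentrated generator is produced by the loss, and is no evidence that the counterfactual is predictable.

Four cases remain outside the proofs:

- networks without Lipschitz bounds;
- training that averages the loss over unlimited fresh noise;
- iterates of a gradient method that do not meet the tolerance in (2.1);
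- the exact selection rule under confounding or for nonsmooth generators.

The results are asymptotic, and the rate in Theorem 1(i) is slow when $p$ is large. We do not claim that this rate is optimal.

## References

Barthe, F. and C. Bordenave (2013). Combinatorial optimization over two random point sets. In *Séminaire de Probabilités XLV*, 483–535. Springer.

Beardwood, J., J. H. Halton, and J. M. Hammersley (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society 55*, 299–327.

Bellemare, M. G., I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer, and R. Munos (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Costa, J. A. and A. O. Hero (2004). Geodesic entropic graphs for dimension and entropy estimation in manifold learning. *IEEE Transactions on Signal Processing 52*, 2210–2221.

Donahue, J., P. Krähenbühl, and T. Darrell (2017). Adversarial feature learning. In *International Conference on Learning Representations*.

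Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics 40*, 40–50.

Dumoulin, V., I. Belghazi, B. Poole, O. Mastropietro, A. Lamb, M. Arjovsky, and A. Courville (2017). Adversarially learned inference. In *International Conference on Learning Representations*.

Heckman, J. J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. *Review of Economic Studies 64*, 487–535.

Huan, C., X. Song, and H. Yuan. Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. Supplementary material.

Kocaoglu, M., A. G. Dimakis, S. Vishwanath, and B. Hassibi (2017). Entropic causal inference. In *AAAI Conference on Artificial Intelligence*.

Li, C., H. Liu, C. Chen, Y. Pu, L. Chen, R. Henao, and L. Carin (2017). ALICE: Towards understanding adversarial learning for joint distribution matching. *Advances in Neural Information Processing Systems 30*.

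Ma, Y., V. Melnychuk, D. Frauen, and S. Feuerriegel (2023). Consistent end-to-end estimation for counterfactual fairness. arXiv:2310.17687.

Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. arXiv:2605.10206.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Weed, J. and F. Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli 25*, 2620–2648.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. In *Conference on Learning Theory*.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. In *International Conference on Learning Representations*.

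Zhou, X., Y. Jiao, J. Liu, and J. Huang (2022). A deep generative approach to conditional sampling. *Journal of the American Statistical Association*. arXiv:2110.10277.
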